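# How Many Modes Does a Mode-Based Classifier Need? Sharp Efficiency Bounds under Location Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract:** A componentwise mode-based classifier measures the distance from each feature to a few modes of each class. We determine how much of the Bayes error exponent such a rule can retain, however its kernel is redesigned. The features are independent, with a known positive density having at most $g$ modes. The two classes differ by a known shift, with Chernoff information at most one per feature. Both classes use translates of one distance having at most $k$ wells, and the cut-off is zero. For every $k<g$, the worst-case fraction retained by the best such distance has exact order $k^3/g^5$. Thus one well guarantees order $g^{-5}$, and leaving out a single mode can cost a factor of order $g^2$. If the density changes by a bounded factor over the length of the shift, the order is $(k/g)^3$ for $2\le k\le g$. For vanishing shifts and finite Fisher information, one well retains exactly $1/g$ in the worst case, while two wells retain at least one half for every $g$.

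*Key words and phrases:* Chernoff information, componentwise modal distance, error exponent, multimodal classifier, unimodal classifier.

## 1. Introduction

Componentwise classifiers handle high-dimensional data by adding up one distance per feature. The centroid, median (Hall et al., 2009) and quantile (Hennig and Viroli, 2016) classifiers use convex distances. Xiong et al. (SS-2023-0014) use kernel distances instead, with a well at the mode or at each local mode. Under location shifts and further conditions, they establish consistency of the unimodal version as the dimension $p$ grows. Their closing section asks whether mode-based classifiers can reach the optimal rate (item 2). It also suggests, on empirical grounds, using the unimodal classifier even for multimodal populations (item 7).

A limit on this method should allow for every kernel. We therefore fix the number $k$ of wells and optimize their positions, depths and shapes. We then ask what fraction of the Bayes error exponent survives when the noise has $g$ modes.

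The closest earlier work concerns other restrictions. Feng et al. (2024) find the most efficient *convex* loss for location and regression, which corresponds to vanishing shifts. Pensia et al. (2023) show that a likelihood-ratio threshold preserves the squared Hellinger distance up to a logarithmic factor. Compton and Valiant (2025) obtain a similar conclusion for a single interval statistic, for translates of a mixture of symmetric log-concave densities with a common centre. To our knowledge, the dependence of efficiency on the number of wells has not been determined before. Table 1 summarizes our answer.

Table 1: Worst-case efficiency of the best $k$-well distance, for a known $g$-modal density and $k<g$. The first two rows assume Chernoff information at most one.

| Setting | $k=1$ | $2\le k<g$ |
|---|---|---|
| Fixed shift | order $g^{-5}$ | order $k^3/g^5$ |
| Fixed shift, bounded local variation | between orders $g^{-5}$ and $g^{-3}$ | order $(k/g)^3$ |
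| Vanishing shift, finite Fisher information | exactly $1/g$ | between $\max(1/2,k/g)$ and $(g+k)/(2g)$ |

Our contributions are the following.

1. We construct one density on which every $k$-well distance, for every $k<g$, retains at most order $k^3/g^5$ of the Bayes exponent.
2. We construct distances that attain this order for every positive $g$-modal density. The resulting error bound is nonasymptotic and allows the features to have different densities and shifts.
3. We find the corresponding order for locally regular densities when $k\ge2$. We also show that calculations for vanishing shifts can greatly understate the loss.

Section 2 defines the classifiers, Section 3 states the results, and Section 4 discusses their scope. The proofs follow in the Supplementary Materials.

## 2. Mode-based Classifiers with $k$ Wells

### 2.1 Componentwise modal distances

Call a function *$k$-modal* if the line splits into at most $k$ intervals, on each of which the function is first nondecreasing and then nonincreasing. Either part may be empty. Let $\mathcal F_g$ be the set of everywhere positive $g$-modal densities. A real function $\rho$ has *at most $k$ wells* if $-\rho$ is $k$-modal, and $\mathcal R_k$ denotes the set of such functions.

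Let $U_1,\dots,U_p$ be independent with density $f$. After centring, a new observation has components $z_j=U_j$ in class $\mathcal C_1$ and $z_j=U_j+\Delta$ in class $\mathcal C_2$, where $\Delta\neq0$. We assign it to $\mathcal C_1$ if

$$\sum_{j=1}^p\{\rho(z_j-\Delta)-\rho(z_j)\}>0, \tag{2.1}$$

and break ties by a fair coin.

The multimodal distance of Xiong et al. with modes $\delta_1,\dots,\delta_k$ is

$$\rho(x)=1-\max_{l\le k}\exp\{-(x-\delta_l)^2/(2\sigma^2)\}. \tag{2.2}$$

It belongs to $\mathcal R_k$. Hence (2.1) includes their population rules (2.4), (2.14) and (2.16), when the two classes share a bandwidth. The centroid, median and quantile classifiers have $k=1$.

### 2.2 Error exponents

Let $\mathrm{err}_p(\rho)$ be the average of the two error probabilities, and put

$$\mathcal E_k(f,\Delta)=\limsup_{p\to\infty}\,-\frac1p\log\inf_{\rho\in\mathcal R_k}\mathrm{err}_p(\rho).$$

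The distance may depend on $f$, $\Delta$ and $p$. An upper bound on $\mathcal E_k$ therefore also applies to any distance learned from training data.

By Chernoff (1952), the Bayes rule has exponent

$$\mathcal E_*(f,\Delta)=-\log\min_{0\le t\le1}\int f(x)^tf(x-\Delta)^{1-t}\,dx.$$

We call $\mathcal E_k/\mathcal E_*$ the *efficiency*. It equals one if $f\in\mathcal F_g$ and $k\ge g$, since $\rho=-\log f$ gives the Bayes rule.

Write $H^2(f,\Delta)=\int\{f(x)^{1/2}-f(x-\Delta)^{1/2}\}^2dx$. Taking $t=1/2$ and using log-convexity in $t$ gives $H^2/2\le\mathcal E_*\le-2\log(1-H^2/2)$. Hence

$$H^2/2\le\mathcal E_*\le 2H^2\qquad\text{whenever }\mathcal E_*\le1. \tag{2.3}$$

## 3. Theoretical Properties

Below, $c$ and $C$ are positive absolute constants.

### 3.1 Efficiency for a fixed shift

**Theorem 1.** *(Attainable efficiency) Let $1\le k\le g$, $f\in\mathcal F_g$ and $\Delta\ne0$. There is $\rho\in\mathcal R_k$ such that, for $U\sim f$ and both signs,*

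$$E\exp\{\rho(U)-\rho(U\pm\Delta)\}\le1-c\,\frac{k^3}{g^5}H^2(f,\Delta). \tag{3.1}$$

*Consequently, suppose that the features are independent with densities $f_j\in\mathcal F_g$ and shifts $\Delta_j$. With suitable $\rho_j\in\mathcal R_k$, both error probabilities are at most $\exp\{-ck^3g^{-5}\sum_jH^2(f_j,\Delta_j)\}$.*

For a fixed sequence $(f_j,\Delta_j)$, no classifier is consistent unless $\sum_jH^2(f_j,\Delta_j)=\infty$ (Kakutani, 1948). So, if the number of modes is bounded, some unimodal classifier is consistent whenever the Bayes rule is. The next theorem gives the price.

**Theorem 2.** *(Limit on efficiency) For every $g\ge2$ there is $f\in\mathcal F_g$ with $\mathcal E_*(f,1)\le1$ such that*

$$\mathcal E_k(f,1)\le C\,\frac{k^3}{g^5}\,\mathcal E_*(f,1)\qquad\text{for all }1\le k<g.$$

*The peaks of $f$ lie in $[1,g+1]$. The bound still holds with an arbitrary cut-off in (2.1), provided that $\rho$ is nonincreasing on $(-\infty,1)$ and nondecreasing on $[g+1,\infty)$.*

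**Corollary 1.** *For $1\le k<g$, the infimum of $\mathcal E_k/\mathcal E_*$ over $f\in\mathcal F_g$ and $\Delta$ with $\mathcal E_*\le1$ lies between $ck^3/g^5$ and $Ck^3/g^5$.*

The worst-case efficiency thus jumps from order $g^{-2}$ at $k=g-1$ to one at $k=g$.

**Remark 1.** The density in Theorem 2 has $g$ spikes, spaced one shift apart. Their masses follow a smooth envelope, but most of the information lies in their fine shapes. A distance that misses even one spike cannot follow these shapes on the others. It can use only the curvature of the envelope, which is of order $g^{-2}$.

**Remark 2.** The jumps of that density are inessential. If $\tilde f\ge(1-\eta)f$, every error probability under $\tilde f$ is at least $(1-\eta)^p$ times its value under $f$. For small $\eta$, the bound therefore passes to a smooth density with exactly $g$ nondegenerate modes.

**Remark 3.** Using all the modes is not enough if the wells have equal depths. Let $f$ be continuous and symmetric, with modes $0,\pm2$, $f(1)\ge0.9f(0)$ and $f(2)\le0.1f(0)$. Take $\Delta=1$ and the distance (2.2). As $\sigma\to0$, the mean of a summand of (2.1) under $\mathcal C_1$, divided by $\sigma\sqrt{2\pi}$, tends to

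$$\sum_l\{f(\delta_l)-f(\delta_l+1)\}\le-0.6f(0).$$

By symmetry, the mean under $\mathcal C_2$ also has the wrong sign. For each small fixed $\sigma$, the error of the multimodal classifier therefore tends to one.

### 3.2 Densities with bounded local variation

The spikes above are very tall. The following condition excludes them.

(A1) $f(y)\le Bf(x)$ whenever $|x-y|\le|\Delta|$.

It holds for all location mixtures of a given $t$, logistic or Laplace density, with $B$ depending only on that density and on $\Delta$.

**Theorem 3.** *(i) If $2\le k\le g$ and $f\in\mathcal F_g$ satisfies (A1), then (3.1) holds with $c_B(k/g)^3$ in place of $ck^3/g^5$, where $c_B>0$ depends only on $B$.*

*(ii) For every $g\ge2$, some $f\in\mathcal F_g$ satisfies (A1) with $B=2$ and $\Delta=1$, has $\mathcal E_*\le1$, and has $\mathcal E_k\le C(k/g)^3\mathcal E_*$ for all $1\le k<g$.*

### 3.3 A result for $\Delta\to0$

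Let $f\in\mathcal F_g$ be absolutely continuous, with $I=\int f'^2/f<\infty$. For nonconstant Lipschitz $\rho$ with $\int\rho'f=0$, define

$$\mathrm{eff}(\rho,f)=\frac{\left(-\int\rho'f'\right)_+^2}{I\int\rho'^2f}.$$

This is the classical Pitman efficiency. If $\Delta=hp^{-1/2}$ with $h>0$ and $\mathrm{eff}>0$, the error of (2.1) tends to $\Phi\{-h(I\,\mathrm{eff})^{1/2}/2\}$. The Bayes error tends to $\Phi(-hI^{1/2}/2)$. Let $\mathrm{eff}_k(g)=\inf_f\sup_{\rho\in\mathcal R_k}\mathrm{eff}(\rho,f)$, over the $f$ and $\rho$ just described.

**Theorem 4.** *For every $g$, $\mathrm{eff}_1(g)=1/g$. For $2\le k\le g$,*

$$\max\left(\frac12,\frac kg\right)\le\mathrm{eff}_k(g)\le\frac{g+k}{2g}.$$

For fixed $k\ge2$, the local guarantee thus tends to exactly $1/2$ as $g\to\infty$. The guarantee for a fixed shift tends to zero as $g^{-5}$.

## 4. Concluding Remarks and Discussion

1. The results separate two senses in which a unimodal classifier may be adequate. With a suitable distance and boundedly many modes, it loses nothing in consistency. It can still lose a factor of order $g^5$ in the error exponent, and no choice of kernel avoids this.

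2. The theory is at the population level. The lower bounds on error cover learned distances with known class centres. We do not analyze the cost of estimating the distances constructed in Theorems 1 and 3.

3. Theorem 2 requires the two classes to use translates of one distance, so it does not cover a bandwidth ratio $\theta\ne1$. Some such restriction is needed, because every score of bounded variation is a difference of two monotone functions.

4. We have not determined the order for $k=1$ under (A1), or the exact value of $\mathrm{eff}_k(g)$ for $2\le k<g$.

## Supplementary Materials

### S1. Notation and preliminary lemmas

In S1–S4 we take $\Delta=1$, by rescaling and reflection. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. Put $\nabla h(x)=h(x)-h(x-1)$, and likewise for sequences. With $w=-\rho$, the summand of (2.1) is $\psi=\nabla w$. Let $P_1,P_2$ have densities $f$ and $f(\cdot-1)$.

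Call $I_i=[i,i+1)$ a *cell*, and put $m_i=\int_{I_i}f$ and $M_i=m_i+m_{i-1}$. We use two facts about a $k$-modal function.

(F1) There are no $k+1$ points separated by $k$ points at which the function is strictly lower than at both neighbours. Otherwise two consecutive high points would share an interval of unimodality. It follows that averages over consecutive disjoint sets form a $k$-modal sequence, since such a pattern of averages yields such a pattern of values.

(F2) The line splits into at most $2k$ intervals of monotonicity. Call $I_i$ *plain* if the function is monotone on $[i-1,i+2)$, and *rough* otherwise. Fewer than $6k$ cells are rough.

Define

$$\Gamma_k=\sup_{w\ k\text{-modal}}\{1-\max(E_1e^{-\psi},E_2e^{\psi})\}.$$

The two expectations are those in (3.1). For bounded $\psi$, put

$$D(w)=E_1\psi-E_2\psi,\qquad\beta(w)=E_1\psi+E_2\psi,\qquad V(w)=E_1\psi^2+E_2\psi^2.$$

**Lemma 1.** *If $w$ is $k$-modal, $\beta=0$, $D>0$ and $|\psi|\le L$, then $\Gamma_k\ge\min(D^2/V,D/L)/16$.*

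*Proof.* We have $E_1\psi=-E_2\psi=D/2$. For $0\le t\le1/L$, both expectations for $tw$ are at most $1-tD/2+t^2V$. Take $t=\min\{D/(4V),1/L\}$. ∎

**Lemma 2.** *Fix an integer $j$, and let $M=\min(\sum_{i\le j}M_i,\sum_{i>j}M_i)$. Let $w_0$ have $|\nabla w_0|\le L_0$ and $\beta(w_0)=\beta_0$. There is a monotone function $s\le0$, constant on cells and zero on $I_j$, such that $w=w_0+s$ satisfies*

$$\beta(w)=0,\quad D(w)\ge D(w_0),\quad V(w)\le2V(w_0)+2\beta_0^2/M,\quad|\nabla w|\le L_0+|\beta_0|/M.$$

*Proof.* If $\beta_0\ge0$, let $s=-\gamma(i-j)_+$ on $I_i$, with $\gamma=\beta_0/\sum_{i>j}M_i$. Otherwise let $s=-\gamma(j-i)_+$, with $\gamma=|\beta_0|/\sum_{i\le j}M_i$. In both cases $\beta(s)=-\beta_0$, $D(s)=\gamma m_j\ge0$ and $V(s)\le\beta_0^2/M$. ∎

The next lemma removes peaks one at a time. It is a weighted version of the peak pruning used in persistent homology (Edelsbrunner and Harer, 2010).

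**Lemma 3.** *Let $h\ge0$ be absolutely continuous and $g$-modal, vanishing at $\pm\infty$. Let $\omega\ge0$ satisfy $\int\omega|h'|<\infty$. For $k\le g$, there is an absolutely continuous $k$-modal $\tilde h\ge0$, vanishing at $\pm\infty$, such that $\tilde h'\in\{0,h'\}$ almost everywhere and $\int\omega|\tilde h'|\ge(k/g)\int\omega|h'|$.*

*Proof.* Suppose that $h$ is unimodal on each of $j\ge2$ consecutive closed intervals covering the line. On one of them, truncate $h$ at the larger of its two endpoint values. It becomes monotone there, and this interval merges with a neighbour. The result is $(j-1)$-modal. The $j$ possible truncations act on disjoint intervals, so one of them removes at most a fraction $1/j$ of $\int\omega|h'|$. Finally, $\prod_{j=k+1}^g(1-1/j)=k/g$. ∎

### S2. Proof of Theorem 1

Let $\mathcal A$ be the set of unimodal functions $a:[0,1)\to[0,1]$, with $L^2$ norm $\|a\|$. Define

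$$K=\sum_i(\sqrt{m_i}-\sqrt{m_{i-1}})^2,\qquad y_i(a)=\int_0^1a(x)\{f(i+x)-m_i\}\,dx,$$

$$S=\sup_{i,\,a\in\mathcal A}\{|y_i(a)|-m_i\|a\|^2\}.$$

Since $|y_i(a)|\le m_i$, we have $0\le S\le1$. We prove

$$H^2\lesssim K+gS,\qquad\Gamma_k\gtrsim kK/g,\qquad\Gamma_k\gtrsim k^3S/g^4. \tag{S.1}$$

These imply (3.1). The rest of the theorem then follows from Markov's inequality and independence.

*Step 1: the Hellinger distance.* Let $R=\sum_i\int_{I_i}(\sqrt f-\sqrt{m_i})^2$. Then $H^2\le3K+6R$. On a plain cell, $f$ lies between $m_{i-1}$ and $m_{i+1}$. The plain cells therefore contribute at most $2K$ to $R$.

The rough cells split into at most $16g$ intervals on which $f-m_i$ is monotone and of constant sign. Call these *segments*. On a segment, put $d=|f-m_i|$ and $a=\min\{1,d/(2m_i)\}$, and let $a=0$ on the rest of the cell. After translation, $a\in\mathcal A$. On the segment,

$$(\sqrt f-\sqrt{m_i})^2\le\min(d^2/m_i,d)\le4(ad-m_ia^2).$$

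Each segment contributes at most $4S$, so

$$R\le2K+64gS. \tag{S.2}$$

*Step 2: differences between cells.* By (F1), $(m_i)$ is $g$-modal. Apply Lemma 3 to its linear interpolation, with $\omega=|\nabla m_i|/M_i$ on $(i-1,i)$. This gives a $k$-modal sequence $\tilde m$, vanishing at $\pm\infty$, with $\nabla\tilde m_i=\theta_i\nabla m_i$ and $\theta_i\in[0,1]$.

Let $w$ be constant on cells, with $\psi=\nabla\tilde m_i/M_i$ on $I_i$. Then $w$ is $k$-modal, $|\psi|\le1$, and $\beta=\sum_i\nabla\tilde m_i=0$. Moreover,

$$V\le D=\sum_i\theta_i\frac{(\nabla m_i)^2}{M_i},\qquad D\ge\frac kg\sum_i\frac{(\nabla m_i)^2}{M_i}\ge\frac kgK.$$

Lemma 1 gives the second inequality in (S.1).

*Step 3: a nearly extremal profile.* Put $\eta=10^{-3}$. If $K>\eta^2S/(16g)$, the last inequality in (S.1) follows from Step 2. So assume that $K\le\eta^2S/(16g)$ and $S>0$.

Choose a cell, relabelled $I_0$, and $a\in\mathcal A$ such that

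$$|y_0(a)|\ge q+S/2,\qquad\text{where } m=m_0,\quad q=m\|a\|^2.$$

Then $S\le2m$. Since $a/2\in\mathcal A$, we have $|y_0(a)|/2-q/4\le S$, and hence $q\le3S$.

For $|i|\le16g$, Cauchy–Schwarz gives $|\sqrt{m_i}-\sqrt m|\le\eta\sqrt S$. Thus

$$m/2\le m_i\le2m,\qquad|m_i-m|\int a\le3\eta\sqrt{Sm}\,\|a\|\le6\eta S.$$

Put $x_i=\int_0^1a(x)\{f(i+x)-m\}dx$. Then $|x_0|\ge S/2$. For $|i|\le15g$ we have

$$|x_i|\le8S,\qquad\int_0^1a^2(x)f(i+x)\,dx\le13S,\qquad|x_i|\le6\eta S\ \text{ if }I_i\text{ is plain}. \tag{S.3}$$

The first two bounds apply the definition of $S$ to $a$ and to $a^2\in\mathcal A$. The third holds because $f$ lies between $m_{i-1}$ and $m_{i+1}$ on a plain cell.

*Step 4: locating concavity.* We choose integers $i_1<i_2<i_3$, using (F2).

- If $x_0>0$, take $i_2=0$ and plain cells $i_1\in[-7g,-g]$, $i_3\in[g,7g]$.
- If $x_0<0$, take $i_1=0$ and plain cells $i_2\in[g,7g]$, $i_3\in[8g,14g]$.

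In either case, the mean slope of $(x_i)$ on $[i_1,i_2]$ exceeds that on $[i_2,i_3]$ by at least $S/(20g)$.

Let $\kappa=\lceil k/2\rceil$. Divide both intervals into integer steps with lengths between $\kappa/2$ and $\kappa$. There are at most $28g/\kappa$ steps. Hence there are three consecutive nodes $l<j<r$ with

$$\frac{x_j-x_l}{j-l}-\frac{x_r-x_j}{r-j}\ge\frac{\kappa S}{560g^2}. \tag{S.4}$$

Let $\chi$ be the tent sequence that equals one at $j$ and vanishes outside $(l,r)$. Put $w_0(i+x)=\chi_ia(x)$ for $x\in[0,1)$. Then $D(w_0)=\sum_i\nabla\chi_i\nabla x_i$, which is the left side of (S.4). By (S.3),

$$V(w_0)\le26S\sum_i(\nabla\chi_i)^2\le104S/\kappa,\qquad|\beta(w_0)|=\Big|\sum_i\nabla\chi_i(x_i+x_{i-1})\Big|\le32S.$$

Apply Lemma 2 at $j$, where $M\ge gm\ge gS/2$. The resulting $w$ has $\beta=0$, $D\gtrsim\kappa S/g^2$, $V\lesssim S/\kappa$ and $|\psi|\le65$.

It is unimodal on each of the cells $I_{l+1},\dots,I_{r-1}$. The half-lines on either side can be joined to the first and last of these cells without losing unimodality. Since $r-l-1\le2\kappa-1\le k$, the function $w$ is $k$-modal. Lemma 1 gives $\Gamma_k\gtrsim\kappa^3S/g^4$. ∎

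### S3. Proof of Theorem 2

The distance may change with $p$, so we need a uniform large-deviation bound. We use the method of types (Dembo and Zeitouni, 1998, Section 2.1).

**Lemma 4.** *Let $P$ have a density, let $\phi$ be real and measurable, and let $n\ge2$. There is a set $\Omega$ with $P(\Omega)=1/n$ such that*

$$P^{\otimes p}\Big\{\sum_j\phi(z_j)\le0\Big\}\ge e^{-o(p)}\Big(\inf_{t\ge0}\int_{\Omega^c}e^{-t\phi}dP\Big)^p,$$

*where the term $o(p)$ depends only on $p$ and $n$.*

*Proof.* Split the line into sets $B_1,\dots,B_n$ of probability $1/n$, ordered by the values of $\phi$. Choose $x_1\le\dots\le x_{n-1}$ with $\phi\le x_l$ on $B_l$ and $\phi\ge x_l$ on $B_{l+1}$. Take $\Omega=B_1$. The infimum is then at most $\Lambda=\inf_{t\ge0}n^{-1}\sum_{l<n}e^{-tx_l}$.

If $x_1>0$, then $\Lambda=0$. Otherwise, exponential tilting (or its limit) gives a probability vector $(\pi_l)_{l<n}$ with $\sum\pi_lx_l\le0$ and $\sum\pi_l\log(n\pi_l)=-\log\Lambda$. Round $\pi_2,\dots,\pi_{n-1}$ down to multiples of $1/p$, and give the remainder to $\pi_1$. Every sample with these frequencies has $\sum_j\phi(z_j)\le0$. Such samples have probability at least $e^{-o(p)}\Lambda^p$, by the multinomial bound and the uniform continuity of entropy. ∎

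*Step 1: the density.* Set $\mu=g^{-11}$, $\epsilon=\mu g^{-4}$ and $N=2g^{13}$. For $0\le i\le g+1$, put

$$u_i=i/(g+1),\qquad r_i=\{u_i(1-u_i)\}^2,\qquad e_i=r_i^2.$$

For $1\le i\le g$, neighbouring $r_i$ are comparable, and

$$r_i\gtrsim g^{-2},\qquad|\nabla e_i|\lesssim r_i/g,\qquad|\nabla e_{i+1}-\nabla e_i|\lesssim r_i/g^2. \tag{S.5}$$

Let $A_1,\dots,A_N$ be adjacent intervals starting at zero, with lengths $|A_s|=\ell3^{-s}$ and $\ell<1$. Define

$$f_0(x)=\exp\{-\epsilon\,\mathrm{dist}(x,[-1,6g+2])\},$$

$$f_+(x)=\frac{\mu q_{is}}{N|A_s|}\ \text{ on }i+A_s,\qquad q_{is}=e_i\{2+(-1)^{i+s}\}\qquad(1\le i\le g,\ 1\le s\le N),$$

and $f_+=0$ elsewhere. Choose $\ell$ so small that all these values are at least $3$. Let $f^*=f_0+f_+$, $\zeta=\int f^*$ and $f=f^*/\zeta$.

The $i$th spike lies in $[i,i+1/2)$. Its height is nondecreasing in $s$, so $f\in\mathcal F_g$.

Fix $2\le i\le g$. For half of the indices $s$, the values of $f_+$ on $i+A_s$ and $i-1+A_s$ differ by a factor of at least $3$. If $h$ is the larger value, then $(\nabla\sqrt{f^*})^2\ge h/12$ on $i+A_s$. Summing gives

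$$\zeta H^2\gtrsim\mu\sum_ie_i\gtrsim\mu g. \tag{S.6}$$

Also, $\int(\nabla\sqrt{f_0})^2\le\epsilon$ and $2\int f_+\le\mu g$. Hence $\zeta H^2\le\epsilon+\mu g$, which implies $\mathcal E_*\le1$.

*Step 2: a reduction.* Write $\phi=\psi-\lambda$, where $p\lambda$ is the cut-off. Call $(w,\lambda)$ *admissible* if $w$ is $k$-modal and either $\lambda=0$ or the monotonicity condition of the theorem holds.

We shall find an absolute constant $C_0$ and a number $\tau>0$ with the following property. For every admissible pair and every $\Omega$ with $(P_1+P_2)(\Omega)\le\tau$,

$$G:=\int_{\Omega^c}\big[f^*(1-e^{-\phi})+f^*(\cdot-1)(1-e^{\phi})\big]\le C_0\mu k^3/g^4. \tag{S.7}$$

To see that this suffices, put $\epsilon_0=2C_0\mu k^3/(\zeta g^4)$. Apply Lemma 4 to $(P_1,\phi)$ and $(P_2,-\phi)$, and let $\Omega$ be the union of the two exceptional sets. The ratio $f/f(\cdot-1)$ is bounded above and away from zero. Thus some $n$, independent of $(w,\lambda)$, makes $(P_1+P_2)(\Omega)\le\min(\tau,\epsilon_0/2)$.

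Suppose that both $\inf_t\int_{\Omega^c}e^{-t\phi}dP_1$ and $\inf_t\int_{\Omega^c}e^{t\phi}dP_2$ are below $1-\epsilon_0$. By convexity, there is a common $t$ at which one integral is below $1-\epsilon_0$ and the other is at most one. Then $(tw,t\lambda)$ violates (S.7).

Hence the exponent is at most $-\log(1-\epsilon_0)$ when $\epsilon_0<1$. It is also at most $\mathcal E_*\le1$, so it is at most $2\epsilon_0$ in all cases. By (S.6) and (2.3), this proves the theorem.

We now prove (S.7). Let $J=[0,6g+2)$. Enlarge $\Omega$ so that it is periodic within $J$ and removes the same proportion of each $A_s$. The integrand is at most $f^*+f^*(\cdot-1)$. If $\tau$ is small enough, this enlargement therefore lowers $G$ by at most $\mu g^{-4}$, and $\Omega$ occupies at most a quarter of each cell in $J$. We may also assume that $G\ge0$.

*Step 3: the background forces $w$ to be nearly constant.* The part of the integrand due to $f_0$ is at most $(\nabla\sqrt{f_0})^2$ everywhere. On $J$ it equals $2-2\cosh\phi\le-\phi^2$. The part due to $f_+$ integrates to at most $\mu g$. Hence

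$$\int_{J\setminus\Omega}\phi^2\le\epsilon+\mu g\lesssim g^{-10}.$$

If $\lambda\ne0$, then $\psi\ge0$ on $I_0$ and $\psi\le0$ on $I_{g+2}$. Thus $|\phi|\ge|\lambda|$ on one of these cells. In all cases, therefore,

$$|\lambda|\lesssim g^{-5},\qquad\int_{J\setminus\Omega}|\psi|\lesssim g^{-4}.$$

By (F2), some $I_j$ with $1\le j\le6g$ is plain for $w$. For every $x\in I_j$, the oscillation of $w$ on $I_j$ is at most $|\psi(x)|+|\psi(x+1)|$. Averaging over $I_j\setminus\Omega$ shows that this oscillation is $O(g^{-4})$.

Subtract a constant from $w$ and telescope along integer shifts. This gives $\int_{I_i\setminus\Omega}|w|\lesssim g^{-4}$ for every cell in $J$. So there is $\delta\lesssim g^{-4}$ such that each interval $[i+1/2,i+1)$, $0\le i\le g$, contains a point where $|w|\le\delta$.

Call spike $i$ *high* if $w>\delta$ somewhere on $[i,i+1/2)$, and *low* if $w<-\delta$ somewhere there. By (F1), at most $k$ spikes are high and at most $k-1$ are low. Since $k<g$, some spike is not high and some spike is not low.

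*Step 4: the contribution of the spikes.* Choose $s$ uniformly from $\{1,\dots,N\}$, and then $\xi$ uniformly from $A_s\setminus\Omega$. Put

$$W_i=w(i+\xi),\qquad\psi_i=W_i-W_{i-1},\qquad Q=\sum_{i=2}^gr_i^2E\psi_i^2.$$

The assumption $G\ge0$ ensures that $Q<\infty$. We have $G\le\epsilon+\mu\max(T,0)$, where

$$T=\sum_{i=1}^{g+1}E\big[q_{is}(1-e^{\lambda-\psi_i})+q_{i-1,s}(1-e^{\psi_i-\lambda})\big].$$

Since $e_0=e_{g+1}=0$, the first and last terms are at most $3e_1\lesssim g^{-4}$. For the others, use

$$q(1-e^{-x})+q'(1-e^x)\le(q-q')x-\min(q,q')x^2$$

and the bound on $\lambda$. We obtain

$$T\le Cg^{-4}+2T_1+CT_2-cQ,\qquad T_1=E\sum_{i=2}^g\nabla e_i\,\psi_i,\quad T_2=\sum_{i=1}^g\big|E(-1)^sW_i\big|. \tag{S.8}$$

We first show that

$$|T_1|\lesssim\delta+k^{3/2}g^{-2}\sqrt Q. \tag{S.9}$$

If $k>g/10$, this follows from $|\nabla e_i|\lesssim r_i/g$ and Cauchy–Schwarz.

Suppose that $k\le g/10$. Summation by parts and (S.5) give $|T_1|\lesssim g^{-2}\sum_{i=1}^gr_iE|W_i|$. The boundary terms are included because $e_1,e_2\lesssim g^{-4}\lesssim r_1g^{-2}$, and symmetrically at the other end.

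Let $\mathcal B$ be the set of high or low spikes, so that $|\mathcal B|<2k$. Outside $\mathcal B$ we have $|W_i|\le\delta$. From $i\in\mathcal B$, walk in the direction of the middle spike until leaving $\mathcal B$. This takes fewer than $2k\le g/5$ steps, and $r_j\gtrsim r_i$ along the way. Only the at most $4k$ edges touching $\mathcal B$ are used. Hence

$$r_i|W_i|\lesssim\delta+\sqrt k\Big(\sum_{j=2}^gr_j^2\psi_j^2\Big)^{1/2}.$$

Summing over $\mathcal B$ proves (S.9).

It remains to bound $T_2$, and here we use $k<g$. Comparing with a spike that is not high, and with one that is not low, gives

$$|W_i|\le\delta+\sum_{j=2}^g|\psi_j|,\qquad\text{so}\qquad(EW_i^2)^{1/2}\lesssim\delta+g^{5/2}\sqrt Q.$$

The conditional means $E(W_i\mid s)$ are bounded in absolute value by $(NEW_i^2)^{1/2}$. By (F1), they form at most $2k$ monotone runs in $s$. An alternating sum over a monotone run is at most three times its largest absolute term. Therefore

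$$T_2\lesssim gkN^{-1/2}(\delta+g^{5/2}\sqrt Q)\lesssim\delta+g^{-2}\sqrt Q.$$

Substituting into (S.8),

$$T\le Cg^{-4}+Ck^{3/2}g^{-2}\sqrt Q-cQ\lesssim k^3/g^4.$$

This proves (S.7). ∎

### S4. Proof of Theorem 3

*Part (ii).* In S3, take instead $N=1$, $A_1=[0,\mu)$ and $q_{i1}=e_i$. Then $f^*=f_0+\sum_ie_i1_{[i,i+\mu)}$ satisfies (A1) with $B=2$, and $\mathcal E_*\le1$ as before. Steps 2–4 apply with the term $T_2$ absent. In place of (S.6),

$$\zeta H^2\gtrsim\mu\sum_{i=1}^{g+1}(\nabla e_i)^2\gtrsim\mu/g.$$

The efficiency is therefore at most $C(k/g)^3$.

*Part (i).* Constants may now depend on $B$. By (S.1), we may assume that $S\le gH^2$ and $K\le\theta H^2$, for a small constant $\theta>0$.

Write $\|h\|_f^2=\int h^2f$, and let $\bar m=m_i$ on $I_i$. Put $\tilde v=f/\bar m-1$. Let $v=\tilde v$ on rough cells and $v=0$ on plain cells. By (A1), (S.2) and its proof,

$$|v|\lesssim1,\quad\|\tilde v-v\|_f^2\lesssim K,\quad\|v\|_f^2\lesssim g^2H^2,\quad\|\nabla f/f\|_f^2\asymp H^2.$$

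Also, $V(h)\asymp\|\nabla h\|_f^2$ for bounded $h$. The identity

$$\nabla f=\bar m\nabla\tilde v+\{1+\tilde v(\cdot-1)\}\nabla\bar m$$

shows that $\nabla f/f$ and $(\bar m/f)\nabla v$ differ by $O(\sqrt K)$ in $\|\cdot\|_f$. For small $\theta$, it follows that

$$V(v)\asymp H^2,\qquad D(v)=\int\nabla v\,\nabla f\gtrsim H^2.$$

The function $v$ is supported on at most $16g$ segments, and is monotone on each.

We use the following selection principle. Suppose that $n$ functions satisfy $\sum D\ge D_0>0$ and $\sum V\le V_0$. Then one of them has

$$D\ge D_0/(2n),\qquad D^2/V\ge D_0^2/(4nV_0). \tag{S.10}$$

To see this, discard those with $D<D_0/(2n)$ and apply Cauchy–Schwarz to the rest.

*Case $2\le k<7$.* Split $v$ into its restrictions to the segments. Their values of $V$ sum to $O(\|v\|_f^2)=O(g^2H^2)$. By (S.10), one restriction, lying in a cell $I_j$, has $D\gtrsim H^2/g$ and $D^2/V\gtrsim H^2/g^3$.

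Apply Lemma 2 at $j$. By (A1), $M\gtrsim M_j+M_{j+1}$, so $\beta_0^2\lesssim MV$ and $|\beta_0|\lesssim M$. The resulting function is nondecreasing to the left of the segment, monotone on it, and nonincreasing to its right. It is therefore $2$-modal, and Lemma 1 applies.

*Case $k\ge7$.* Let $\kappa=\lfloor k/7\rfloor$, and put $v_l=(1-|i-l\kappa|/\kappa)_+\,v$ on $I_i$. Then $\sum_lv_l=v$, and

$$\sum_lV(v_l)\lesssim V(v)+\kappa^{-2}\|v\|_f^2\lesssim(g/\kappa)^2H^2.$$

Keep either the even or the odd $l$, so as to retain at least half of $D(v)$. The retained $\nabla v_l$ have disjoint supports. If $v_l$ has $n_l$ segments, then $\sum n_l\le16g$.

If $n_l>\kappa$, reduce the endpoints of these segments modulo one. Cut $[0,1)$ into at most $3n_l/\kappa$ intervals $A$, each with at most $\kappa$ such endpoints in its interior, counted with multiplicity. Since $v_l$ meets fewer than $2\kappa$ cells, each $v_l1_{A+\mathbb Z}$ has at most $3\kappa$ segments. Merge the functions with $n_l\le\kappa$ greedily into sums having at most $2\kappa$ segments.

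We obtain $O(g/\kappa)$ functions, each with at most $3\kappa$ segments. Their increments have disjoint supports, so the totals of $D$ and $V$ are unchanged. By (S.10), one of them has $D\gtrsim\kappa H^2/g$ and $D^2/V\gtrsim(\kappa/g)^3H^2$.

Apply Lemma 2 at a cell containing the median of $f$. There $M\ge1/2$, $\beta_0^2\le2V$ and $|\beta_0|\lesssim1$. The resulting function is monotone on each segment and on each gap between segments. It is therefore $(6\kappa+1)$-modal, hence $k$-modal. Lemma 1 completes the proof. ∎

### S5. Proof of Theorem 4

Write $\phi=-\rho'$.

*Lower bounds.* It is enough to find $\phi\in L^2(f)$ with $\int\phi f=0$ and the required pattern of signs. Indeed, we can truncate $\phi$ and rescale its negative part to restore mean zero. This preserves the signs and changes the efficiency arbitrarily little.

Apply Lemma 3 with $h=f$ and $\omega=|f'|/f$, and take $\phi=\tilde h'/f$. Then $\int\phi f=0$ and $\int\phi f'=\int\phi^2f\ge kI/g$. This gives efficiency at least $k/g$.

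Next, choose $x_0$ with $\int_{-\infty}^{x_0}|f'|=\frac12\int|f'|$. Put

$$\phi_1=\frac{(f')_+1_{\{x<x_0\}}-(f')_-1_{\{x>x_0\}}}{f},\qquad\phi_2=\frac{f'}f-\phi_1.$$

Both have mean zero, because $\int(f')_-=\frac12\int|f'|$. The corresponding distances have at most one and two wells, respectively. The supports are disjoint, so the two efficiencies add up to one. Hence one of them is at least $1/2$.

*Upper bounds.* As in Feng et al. (2024), we use the density quantile function $J=f\circ F^{-1}$ of Parzen (1979). Every continuous piecewise linear $J$ that is positive on $(0,1)$ and zero at the endpoints arises from a positive density with the same number of modes.

In these coordinates, the efficiency is $\langle\phi,J'\rangle_+^2/(\|\phi\|^2\|J'\|^2)$ in $L^2[0,1]$, subject to $\int\phi=0$. The functions $J$ below have interior zeros. Adding a small multiple of $\min(u,1-u)$ removes them, keeps the number of modes, and changes all efficiencies uniformly little.

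For $k=1$, fix $\epsilon<1/4$. Let $u_0=0$ and $u_i=\epsilon^{2(g-i)}$ for $1\le i\le g$. On $[u_{i-1},u_i]$, let $J$ rise linearly from zero to $(\epsilon u_i)^{1/2}$, and then fall linearly to zero over the final length $\epsilon u_i$. Each fall contributes one to $\|J'\|^2$, and each rise at most $2\epsilon$.

Suppose that $\|\phi\|=1$, with $\phi\ge0$ before a point $u\in(u_{j-1},u_j]$ and $\phi\le0$ after it. Then $\int\phi_-=\int\phi_+\le\sqrt{u_j}$. The contributions to $\langle\phi,J'\rangle$ are bounded as follows.

- The falls before the $j$th contribute at most zero.
- The $j$th fall contributes at most one.
- The later falls contribute at most $(\epsilon u_{j+1})^{-1/2}\sqrt{u_j}=\sqrt\epsilon$.
- The rises contribute at most $\sqrt{2g\epsilon}$.

Since $\|J'\|^2\ge g$, letting $\epsilon\to0$ gives $\mathrm{eff}_1(g)\le1/g$.

For general $k$, let $J'=+1,-1,+1,\dots$ on $2g$ equal intervals. Then $\|J'\|=1$ and $0\le J\le1/(2g)$. A $k$-well distance has a sign pattern $\varsigma\in\{-1,1\}$, with $\varsigma\phi\ge0$, that jumps downward at most $k$ times. Integration by parts gives $\int\varsigma J'\le k/g$. So $\varsigma$ and $J'$ agree on a set of measure at most $(g+k)/(2g)$. Only this set contributes positively to $\langle\phi,J'\rangle$, and Cauchy–Schwarz gives the stated bound. ∎
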